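\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\MSE}{\mathsf{MSE}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}[section]

\title{The Cost of Removing Bias from Joint Embeddings\\ When a Layer Weight May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
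\maketitle

\begin{abstract}
Joint spectral embeddings estimate the latent positions of several networks at once. Draves and Sussman showed that, in their eigen-scaling random dot product graph, the omnibus embedding has variance of order $1/n$ and a bias that persists as the number of vertices $n$ grows. We ask how far any estimator can improve on this. We consider dense networks in which known reference layers have full rank, while the weight of one latent dimension in the other layers ranges over $[0,1]$. For two layers, among estimators with mean squared error at most $n^{-2/3}$, a uniform bias of $\eps/\sqrt n$ costs variance $n^{-1}\exp\{\Theta(\eps^{-4/3})\}$ at weight zero. This holds for small $\eps$ down to order $(\log n)^{-3/4}$, and no smaller order is attainable. When the layer is Erd\H{o}s--R\'enyi at weight zero, we find the exact constant in the exponent by solving a planar obstacle problem in closed form. For $m$ layers, half of them reference layers and $m$ at most polynomial in $n$, the minimax risk for the average latent positions has order $1/(n\log^{3/2}m)$. The factor $1/m$ in the leading variance term of the averaged omnibus embedding therefore cannot be obtained in mean squared error by any method.
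\end{abstract}

\section{Introduction}

A multiplex network records several kinds of ties on one set of vertices. Latent position models explain these ties by giving each vertex a point in $\R^d$ in each layer, and joint spectral embeddings estimate all of the points together. Examples include the omnibus embedding (Levin et al., 2017; Pantazis et al., 2022), the multiple adjacency spectral embedding (Arroyo et al., 2021), and the unfolded embedding (Jones and Rubin-Delanchy, 2020).

Draves and Sussman (2020) studied the omnibus embedding when the layers differ. In their Eigen-Scaling Random Dot Product Graph (ESRDPG), layer $g$ has latent positions $\X\sqrt{\bv C^{(g)}}$, where $\bv C^{(g)}$ is diagonal and nonnegative. Zero weights are allowed, so a dimension may be present in some layers and absent from others. They showed that the embedding has normal fluctuations of order $n^{-1/2}$ about a biased center, and they interpreted the bias as the price of a reduced variance. Their analysis concerns particular estimators, and it leaves open whether such a price must be paid. Later work gives minimax bounds for latent positions in a single network (Yan and Levin, 2023) and corrects a different bias, which arises in estimating a common subspace (Xie, 2024). We know of no lower bound on the variance of a general latent position estimator that quantifies the cost of a small bias.

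In this work we show that a tradeoff is forced on every reasonably accurate estimator, and we determine its size. Its source is the square root in the estimand, at the zero weights that the ESRDPG permits. Take a reference layer with identity weights and a second dense layer in which one weight $c\in[0,1]$ is unknown. Consider estimators with mean squared error at most $n^{-2/3}$ whose bias is at most $\eps/\sqrt n$ for all $c$. If the second layer is Erd\H{o}s--R\'enyi with edge probability $p$ when $c=0$, then the least possible variance at $c=0$ is
\begin{equation}\label{eq:intro}
\frac1n\exp\left\{(1+o(1))\,\frac{3\pi}{4}\left(\frac{\beta\,[2p(1-p)]^{1/4}}{2\eps}\right)^{4/3}\right\}
\end{equation}
as $\eps\to0$ with $\eps(\log n)^{3/4}\to\infty$. Here $\beta=0.28016\ldots$ is Bernstein's constant. This covers the running example of Draves and Sussman. For other latent position distributions, our upper and lower exponents agree up to an explicit constant factor. The same obstruction limits pooling: with $m$ layers, half of them reference layers and $m$ at most polynomial in $n$, the minimax risk for the average latent positions improves on $1/n$ only by the factor $(\log m)^{3/2}$.

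It is classical that variance must diverge as bias vanishes when no unbiased estimator exists (Doss and Sethuraman, 1989; Liu and Brown, 1993), and that nondifferentiable functionals have no locally unbiased estimators (Hirano and Porter, 2012). Chen (2004) and Derumigny and Schmidt-Hieber (2023) give general quantitative inequalities, and Polyanskiy and Wu (2019) study such tradeoffs through duality and complex analysis. The closest work is that of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) on nonsmooth functionals of normal means. We take from them the use of Hermite polynomials, a preliminary test, and priors with matching moments. Cai and Low also found $\beta$ in a sharp risk formula, for means in a fixed bounded interval. Moment matching accounts for the order $\eps^{-4/3}$ in the lower bound. The constant in \eqref{eq:intro} requires a further step, which is the main technical contribution here: we solve an obstacle problem in the slit plane, and show that the slope of its solution at the tip of the slit governs both bounds. To our knowledge the resulting formula is new even for a single normal observation.

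Section~\ref{sec:back} defines the model and the measures of error. Section~\ref{sec:main} states the lower and upper bounds and compares them with the omnibus embedding. Section~\ref{sec:stat} treats pooling across layers, and Section~\ref{sec:disc} describes what remains open. The proofs are in the appendices.

\section{Background \& the Boundary ESRDPG}\label{sec:back}

We first recall the ESRDPG and specify the submodel that we study. We then define bias and variance for an arbitrary estimator.

\subsection{The Model}

\begin{definition}[Draves and Sussman, 2020]
Let $F$ be a distribution on $\R^d$ with $\bv y^T\bv y'\in[0,1]$ on its support, whose second moment matrix $\Delta$ is diagonal and invertible. Let $\bv C^{(1)},\dots,\bv C^{(m)}$ be nonnegative diagonal matrices with invertible sum, such that $\bv y^T\bv C^{(g)}\bv y'\in[0,1]$ on the support of $F$. In the \emph{ESRDPG}, $\X\in\R^{n\times d}$ has i.i.d.\ rows $\X_i\sim F$. Given $\X$, the symmetric hollow matrices $\bv A^{(g)}$ have independent entries $\bv A^{(g)}_{ij}\sim\mathrm{Bern}(\X_i^T\bv C^{(g)}\X_j)$ for $i<j$.
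\end{definition}

The estimands are the matrices $\X\sqrt{\bv C^{(g)}}$. By Theorems 1 and 2 of Draves and Sussman, the omnibus embedding is instead centered at $\X\bv S^{(g)}$, where
\[
\bv S^{(g)}=\tfrac12\big(\bv C^{(g)}\bv C_m^{-1/4}+\bv C_m^{1/4}\big),\qquad \bv C_m=m^{-1}\textstyle\sum_g(\bv C^{(g)})^2 .
\]
This center is a smooth function of the weights, even where one of them vanishes. The estimand is not. The following submodel isolates the difference.

\begin{definition}\label{def:model}
Fix $d\ge2$, a distribution $F$ as above, and a positive definite diagonal matrix $\Gamma\in\R^{(d-1)\times(d-1)}$. Put $\bv C(c)=\Gamma\oplus c$. Assume that for some $p_0>0$,
\[
p_0\le \bv y^T\bv C(c)\bv y'\le1-p_0\qquad\text{for all }\bv y,\bv y'\in\operatorname{supp}F\text{ and }c\in[0,1].
\]
In the \emph{boundary ESRDPG}, $m$ is even, the first $m/2$ layers are \emph{reference layers} with $\bv C^{(g)}=\bv I$, and the others have $\bv C^{(g)}=\bv C(c_g)$ with unknown $c_g\in[0,1]$. When $m=2$ we write $c$ for the unknown weight.
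\end{definition}

Let $\bv x=(x_i)$ be the last column of $\X$. Put $p_{ij}=\X_i^T\bv C(0)\X_j$ and $v_{ij}=p_{ij}(1-p_{ij})$. Two noise levels $s_\pm>0$ enter our bounds:
\begin{equation}\label{eq:s}
s_-^2=\frac{2\Delta_{dd}^2}{\E[x_1^2x_2^2/v_{12}]},\qquad s_+^2=\frac{2\,\E[x_1^2x_2^2v_{12}]}{\Delta_{dd}^2}.
\end{equation}
The Cauchy--Schwarz inequality gives $s_-\le s_+$. If $p_{12}$ equals a constant $p$, then $s_-=s_+=\sqrt{2p(1-p)}$.

\begin{ex}\label{ex:run}
Let $d=m=2$ and $\Gamma=1$, and let $F$ be uniform on the two points $(0.39,\pm0.32)^T$. The reference layer is a two-group block model. At $c=0$ the second layer is Erd\H{o}s--R\'enyi with $p=0.39^2$, and we recover Example 3 of Draves and Sussman. There, each row of the omnibus embedding of the second layer has asymptotic bias of length $0.32\cdot2^{-5/4}\approx0.13$. \qed
\end{ex}

\subsection{Bias and Variance}

\begin{definition}
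An \emph{estimator} is a measurable map from the adjacency matrices to matrices $\hat\X^{(1)},\dots,\hat\X^{(m)}\in\R^{n\times d}$. It is assessed together with an \emph{alignment}, an orthogonal matrix $\bv W$ that may depend on the data, on $\X$, and on the weights. Put $\bv D^{(g)}=\hat\X^{(g)}\bv W-\X\sqrt{\bv C^{(g)}}$. For $m=2$, define
\[
\MSE_g(c)=\frac1n\E_c\|\bv D^{(g)}\|_F^2,\qquad
\Bias_g(c)^2=\frac1n\sum_{i=1}^n\E\big\|\E_c[\bv D^{(g)}_i\mid\X_i]\big\|^2,
\]
and $\Var_g(c)=\MSE_g(c)-\Bias_g(c)^2$. We write $\Bias$ and $\MSE$ for the suprema over $g\in\{1,2\}$ and $c\in[0,1]$.
\end{definition}

These are finite-sample versions of the row-wise bias and variance in Table 3 of Draves and Sussman, averaged over vertices.

\begin{remark}[Identifiability]
Latent positions are identified only up to rotation, so some alignment is needed. Our lower bound holds for every alignment, including the Procrustes alignment to the true estimand. Our upper bound uses one that depends only on $\X$ and the reference layers. \qed
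\end{remark}

\subsection{Bernstein's Constant}

Define
\begin{equation}\label{eq:beta}
\beta=\min\Big\{\sup_{w\in\R}\big||w|-G(w)\big| : G\text{ is entire of exponential type at most }1\Big\}.
\end{equation}
The minimum is attained. It equals $\lim_k kE_k=0.280169\ldots$, where $E_k$ is the error of the best uniform approximation of $|w|$ on $[-1,1]$ by polynomials of degree $k$ (Bernstein, 1938; see Lubinsky, 2007). Our exponents are expressed through
\[
\Psi(\eps)=\frac{3\pi}{4}\Big(\frac{\beta}{2\eps}\Big)^{4/3}.
\]
Throughout, $Z$ and $Z'$ are independent standard normal variables and $\bv M^+=(\bv M^T\bv M)^{-1}\bv M^T$. Constants may depend on $F$, $\Gamma$, and the fixed parameters of the statement in which they appear. They never depend on $n$, $m$, $\eps$, or the unknown weights. The constant $C$ may change between occurrences.

\section{Theoretical Results}\label{sec:main}

In this section $m=2$. We state the lower bound, then the upper bound, and then the result for one normal observation on which both rest.

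\subsection{Main Results}

\begin{theorem}\label{thm:lower}
Consider the boundary ESRDPG with $m=2$. For every $\delta\in(0,1)$ there is an $\eps_0>0$ such that the following holds whenever $1/\log n\le\eps\le\eps_0$. Every estimator and alignment with
\[
\Bias\le\frac{\eps}{\sqrt n}\qquad\text{and}\qquad\MSE\le n^{-2/3}
\]
satisfy
\[
\Var_2(0)\ge\frac1n\exp\big\{(1-\delta)\Psi(\eps/\sqrt{s_-})\big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The estimator may use $F$ and $\Gamma$. The condition on $\MSE$ serves only to control the alignment, and it is much weaker than the usual rate $1/n$.

\begin{remark}[Other ESRDPGs]
The proof uses only weights $c\le n^{-2/3}$. It does not need $\Gamma$ to be invertible, it needs only $\bv C^{(1)}_{dd}>0$ of the first layer, and it is unchanged by further layers with fixed weights. Theorem~\ref{thm:lower} therefore applies at every ESRDPG that has a zero weight in a layer whose edge probabilities are bounded away from $0$ and $1$. \qed
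\end{remark}

\begin{theorem}\label{thm:upper}
Consider the boundary ESRDPG with $m=2$. For every $\delta\in(0,1)$ there are $\eps_0,K>0$ such that the following holds whenever $K(\log n)^{-3/4}\le\eps\le\eps_0$. There are an estimator and an alignment with
\[
\Bias\le\frac{\eps}{\sqrt n},\qquad
\Var_2(0)\le\frac1n\exp\big\{(1+\delta)\Psi(\eps/\sqrt{s_+})\big\},\qquad
\MSE\le\frac1n\exp\{K\eps^{-4/3}\}\le n^{-2/3}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The estimator is a joint spectral embedding. It embeds the reference layer, compresses the second layer to a $d\times d$ matrix, and applies a modified square root to the eigenvalues of that matrix. It uses $F$ and $\Gamma$ only to set one tuning parameter. The modified square root is supplied by the next theorem.

\begin{theorem}\label{thm:normal}
Call a function $T:\R\to\R$ \emph{$\eps$-unbiased} if $|\E T(\theta+Z)-\sqrt\theta|\le\eps$ for all $\theta\ge0$. For every $\delta\in(0,1)$ there are $\eps_0,K_0>0$ such that the following hold for $0<\eps\le\eps_0$.
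\begin{enumerate}
\item[(a)] Every $\eps$-unbiased $T$ has $\E T(Z)^2\ge\exp\{(1-\delta)\Psi(\eps)\}$.
\item[(b)] Some $\eps$-unbiased $T$ has $\E T(Z)^2\le\exp\{(1+\delta)\Psi(\eps)\}$ and, with $\Lambda=\exp\{K_0\eps^{-4/3}\}$,
\begin{equation}\label{eq:reg}
|T'(y)|\le\Lambda,\qquad|T(y)-\sqrt{y_+}|\le\Lambda(1+|y|)^{-1/2}\qquad\text{for all }y\in\R.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

The mean of an estimator is an entire function of $\theta$, and its second moment at zero limits the growth of that function in the complex plane. To follow $\sqrt\theta$ closely, the mean must oscillate rapidly near zero, and rapid oscillation forces growth. Appendix~\ref{app:ext} finds the least growth compatible with a given rate of oscillation.

\subsection{Theoretical Ramifications}

When $s_-=s_+$, the two bounds determine the exponent.

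\begin{corollary}\label{cor:exact}
In the boundary ESRDPG with $m=2$, suppose that $s_-=s_+=s$. Let $V_n(\eps)$ be the infimum of $n\Var_2(0)$ subject to $\Bias\le\eps/\sqrt n$ and $\MSE\le n^{-2/3}$. If $\eps_n\to0$ and $\eps_n(\log n)^{3/4}\to\infty$, then
\[
\log V_n(\eps_n)=(1+o(1))\,\frac{3\pi}4\Big(\frac{\beta\sqrt s}{2\eps_n}\Big)^{4/3}.
\]
\end{corollary}
\begin{proof}Apply Theorems~\ref{thm:lower} and~\ref{thm:upper} for each fixed $\delta$.\end{proof}

In Example~\ref{ex:run}, $\beta\sqrt s/2\approx0.0998$, so the leading term of the exponent is about $2.36\,(0.1/\eps_n)^{4/3}$. For general $F$, the two theorems also locate the end of the tradeoff.

\begin{corollary}\label{cor:floor}
In the boundary ESRDPG with $m=2$, the infimum of $\Bias$ subject to $\MSE\le n^{-2/3}$ has order $n^{-1/2}(\log n)^{-3/4}$. Every sequence of estimators with $\MSE=O(1/n)$ satisfies $\liminf_n\sqrt n\,\Bias>0$.
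\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\delta=1/2$ and $\eps=\kappa(\log n)^{-3/4}$. If $\kappa$ is small, its conclusion contradicts $\Var_2(0)\le\MSE\le n^{-2/3}$. The last claim follows in the same way with a small fixed $\eps$.
\end{proof}

Thus the omnibus bias can be reduced from order one to order $n^{-1/2}$ while the variance remains of order $1/n$. At that variance, it cannot be made uniformly negligible on the scale $n^{-1/2}$ of the central limit theorem. This is consistent with the asymptotic unbiasedness of the separate adjacency spectral embedding noted by Draves and Sussman. That statement concerns fixed $c>0$, and the accompanying variance formula diverges as $c\to0$.

\section{Statistical Consequences}\label{sec:stat}

A bias smaller than the noise in one layer may seem harmless. It matters when layers are averaged, since averaging reduces the noise but not the bias.

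Draves and Sussman analyze the \emph{Omnibar} matrix, the average of the omnibus embeddings of the layers. In the boundary ESRDPG, the explicit variance term in their Corollary 3 has order $1/(nm)$. Omnibar is centered at $\X\,m^{-1}\sum_g\bv S^{(g)}$, whereas the average of the latent position matrices is
\[
\bar{\bv L}=\frac1m\sum_{g=1}^m\X\sqrt{\bv C^{(g)}}.
\]
One might hope to correct the center and keep the factor $1/m$. The next theorem shows how much of that factor can be kept.

\begin{theorem}\label{thm:pool}
Consider the boundary ESRDPG and fix $b\ge1$. There are constants $m_0$ and $C$ such that, for all even $m$ with $m_0\le m\le n^b$,
\[
\frac{1}{Cn(\log m)^{3/2}}\le\inf_{\hat{\bv L}}\ \sup_{(c_g)\in[0,1]^{m/2}}\ \frac1n\E\min_{\bv W}\|\hat{\bv L}\bv W-\bar{\bv L}\|_F^2\le\frac{C}{n(\log m)^{3/2}}.
\]
Here $\hat{\bv L}$ ranges over all estimators with values in $\R^{n\times d}$, and $\bv W$ over orthogonal matrices.
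\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

The lower bound holds even if $\X$ is revealed. The upper bound is attained by averaging the embeddings constructed for Theorem~\ref{thm:upper}, with $\eps$ of order $(\log m)^{-3/4}$. The rate-optimal procedure thus accepts a large variance in each layer in exchange for a small bias, and relies on the average to remove the variance.

\section{Discussion}\label{sec:disc}

In the boundary ESRDPG, the order-one bias of the omnibus embedding is a property of the method. A smaller bias is a property of the estimand, and reducing it has an exponential cost in variance. This gives a reason to keep the center $\X\bv S^{(g)}$, or another smooth function of the weights, when the downstream task does not require the square root.

Several questions remain open. The exact constant is established only when $s_-=s_+$. Otherwise the unknown latent positions may affect the information about $c$, and we have not computed that effect. The constant also refers to the variance at $c=0$. For the largest variance over $c\in[0,1]$, our theorems give an exponent of order $\eps^{-4/3}$ but not its constant. Finally, the upper bounds assume dense layers, known reference layers, and one vanishing weight per layer. They rely on an existence theorem for the $\bar\partial$-equation, and are meant to show that the lower bounds are sharp rather than to provide a practical algorithm.

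\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E. and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22.
\item Athreya, A. et al. (2018). Statistical inference on random dot product graphs: a survey. \emph{J. Mach. Learn. Res.} 18.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14.
\item Bernstein, S. N. (1938). Sur la meilleure approximation de $|x|^p$ par des polyn\^omes de degr\'es tr\`es \'elev\'es. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 2.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
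\item Chen, J. (2004). Notes on the bias-variance trade-off phenomenon. \emph{IMS Lecture Notes Monogr. Ser.} 45.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.} 17.
\item Draves, B. and Sussman, D. L. (2020). Bias-variance tradeoffs in joint spectral embeddings. arXiv:2005.02511.
\item Hedenmalm, H. and Wennman, A. (2021). Planar orthogonal polynomials and boundary universality in the random normal matrix model. \emph{Acta Math.} 227.
\item Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
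\item Jones, A. and Rubin-Delanchy, P. (2020). The multilayer random dot product graph. arXiv:2007.10455.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Levin, K., Athreya, A., Tang, M., Lyzinski, V., Park, Y. and Priebe, C. E. (2017). A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355.
\item Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.} 21.
\item Lubinsky, D. S. (2007). On the Bernstein constants of polynomial approximation. \emph{Constr. Approx.} 25.
\item Pantazis, K., Athreya, A., Arroyo, J., Frost, W. N., Hill, E. S. and Lyzinski, V. (2022). The importance of being correlated: implications of dependence in joint spectral inference across multiple networks. \emph{J. Mach. Learn. Res.} 23.
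\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xie, F. (2024). Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference. arXiv:2406.07849.
\item Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.
\end{list}}

\appendix

\section{Analysis Layout}

Appendix~\ref{app:ext} solves an obstacle problem and derives matching bounds on the approximation of the square root by entire functions. Appendix~\ref{app:normal} converts these into Theorem~\ref{thm:normal}. Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds for networks. Pairing an obstacle problem with a $\bar\partial$-correction is a standard method in weighted approximation; see, for example, Hedenmalm and Wennman (2021).

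Besides the inequalities of Hoeffding and McDiarmid, we use the following results.
\begin{enumerate}
\item[(F1)] An entire function of exponential type at most $1$ that is bounded by $C$ on $\R$ is bounded by $Ce^{|\im w|}$ on $\C$ (Boas, 1954, Theorem 6.2.4). Fix a minimizer $G$ in \eqref{eq:beta}, made even by symmetrization. Applying this fact to $(G(w)-G(0))/w$ gives $|G(w)|\le C(1+|w|)e^{|\im w|}$.
\item[(F2)] If $\varphi$ is subharmonic on $\C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
\[
\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}
\]
(H\"ormander, 1990, Theorem 4.4.2). Integrals over $\C$ are with respect to area.
\item[(F3)] If $\xi_j$ are independent and centered with total variance $1$, the $L^1$ Wasserstein distance between $\sum_j\xi_j$ and $Z$ is at most $\sum_j\E|\xi_j|^3$ (Chen, Goldstein and Shao, 2011, Corollary 4.2).
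\item[(F4)] A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8).
\item[(F5)] For even $k$, there are two probability measures on $[-1,1]$ with the same moments up to order $k$, under which the means of $|t|$ differ by $2E_k$ (Cai and Low, 2011, Lemma 1).
\end{enumerate}

\section{The Extremal Problem}\label{app:ext}

Write $\iota(\zeta)=|\im\sqrt\zeta|$ and $Q(\zeta)=3\pi/8+|\zeta|^2/2$. We seek a subharmonic function that lies below $Q$, vanishes on $[0,\infty)$, and rises as steeply as possible at the origin. On the strip $0\le\im\eta\le\pi/4$ define
\[
\zeta(\eta)=\frac{\sinh^2\eta}{\cosh\eta},\qquad\Phi(\eta)=\frac32\eta+\frac14\sinh2\eta .
\]

The map $w=\cosh\eta$ sends the open strip conformally onto $\mathcal H\setminus[1,\infty)$, where $\mathcal H=\{w:\re w>0,\ \re w^2>1/2\}$. Moreover $\zeta=w-1/w$, which is injective on the right half-plane. Let $\Omega$ be the image of $\mathcal H$ under this last map. Then $\zeta(\cdot)$ maps the open strip conformally onto $\Omega\setminus[0,\infty)$, the real axis onto $[0,\infty)$, and the upper edge onto the analytic curve $\partial\Omega$. Since $|w|^2\ge1/2$ on $\mathcal H$ and $\re\zeta=(1-|w|^{-2})\re w$, we have
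\begin{equation}\label{eq:left}
\overline\Omega\subset\{\re\zeta\ge-1/\sqrt2\}.
\end{equation}
Define $u(\zeta(\eta))=\im\Phi(\eta)$ on $\Omega$, and $u=Q$ outside $\Omega$.

\begin{lemma}\label{lem:u}
The function $u$ is continuous and subharmonic on $\C$, and $0\le u\le Q$. On each bounded set, $\iota/C\le u\le C\iota$. As $\zeta\to0$, $u(\zeta)=(2+o(1))\iota(\zeta)$.
\end{lemma}
\begin{proof}
Write $\eta=t+\ii s$, $k=\cosh2t$, and $\vartheta=\pi/2-2s\in[0,\pi/2]$. Then
\[
|\sinh\eta|^2=\frac{k-\sin\vartheta}2,\qquad|\cosh\eta|^2=\frac{k+\sin\vartheta}2,\qquad\im\Phi=\frac{3s}2+\frac{k\cos\vartheta}4 .
\]
Substitution gives the identity
\begin{equation}\label{eq:identity}
4\big[Q(\zeta(\eta))-\im\Phi(\eta)\big]=3(\vartheta-\sin\vartheta)+k(1-\cos\vartheta)+\frac{4\sin^2\vartheta}{k+\sin\vartheta}.
\end{equation}
The right side is nonnegative and vanishes to second order at $\vartheta=0$. Hence $u\le Q$, and $u$ is $C^1$ across $\partial\Omega$. Off $[0,\infty)$, its distributional Laplacian is therefore $0$ in $\Omega$ and $2$ outside, with no mass on $\partial\Omega$. On $[0,\infty)$ the sub-mean inequality holds because $u=0$ there and $u\ge0$ everywhere.

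Let $\nu(\eta)=\sinh\eta/\sqrt{\cosh\eta}$, a square root of $\zeta(\eta)$. Both $\Phi$ and $\nu$ are real on the real axis and have positive derivatives there. So $u/\iota=\im\Phi/\im\nu$ extends continuously to the real axis with the positive value $\Phi'/\nu'$, which is $2$ at the origin. Away from $[0,\infty)$, both $u$ and $\iota$ are positive and continuous.
\end{proof}

We first show that no function of smaller growth can approximate the square root.

\begin{lemma}\label{lem:low}
For every $\delta\in(0,1)$ there are $R,\eps_0>0$ with the following property. If $\eps\le\eps_0$, $f$ is entire, and $|f(\theta)-\sqrt\theta|\le\eps$ on $[0,R\eps^{-2/3}]$, then
\[
\max_{|z|\le R\eps^{-2/3}}|f(z)|^2e^{-|z|^2}\ge\exp\{(1-\delta)\Psi(\eps)\}.
\]
\end{lemma}
\begin{proof}
Define $\gamma\in(0,1)$ by $(1-\gamma)^{4/3}=1-\delta$. Let $t_0\ge2$, to be chosen in terms of $\gamma$ alone. Let $R$ be the maximum of $|\zeta(\eta)|$ on the rectangle $\mathcal R=\{|\re\eta|\le t_0,\ 0\le\im\eta\le\pi/4\}$.

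Suppose the conclusion fails along a sequence $\eps\to0$. Define $a$ by $\eps=(1-\gamma)\beta/(2a^{3/2})$ and put $N=a^2$. Then $1\le a\le\eps^{-2/3}$ and $3\pi N/4=(1-\delta)\Psi(\eps)$. The functions $h_N(\zeta)=a^{-1/2}f(a\zeta)$ satisfy
\begin{equation}\label{eq:hN}
|h_N|\le e^{NQ}\ \text{ on }|\zeta|\le R,\qquad|h_N(\zeta)-\sqrt\zeta|\le\frac{(1-\gamma)\beta}{2N}\ \text{ on }[0,R].
\end{equation}

Consider $k_N(\eta)=Nh_N(\zeta(\eta))/(1-\ii N\eta)$ on $\mathcal R$. The denominator has modulus at least $\max(1,N|\eta|)$. By \eqref{eq:identity} and \eqref{eq:hN}, the subharmonic function $\log|k_N|-N\im\Phi$ is at most $C$ on the horizontal sides of $\mathcal R$, and at most $C+C_1Ne^{2t_0}$ on the vertical sides. Here $C$ may depend on $t_0$, but $C_1$ is absolute.

The function
\[
\omega_+(\eta)=\frac2\pi\arg\frac{1+e^{4(\eta-t_0)}}{1-e^{4(\eta-t_0)}}
\]
is harmonic inside $\mathcal R$, takes values in $[0,1]$, and equals $1$ on the right side. Put $\omega(\eta)=\omega_+(\eta)+\omega_+(-\bar\eta)$. For $|\re\eta|\le1$ we have $\omega(\eta)\le C_2e^{-4t_0}\im\eta$, with $C_2$ absolute. The maximum principle, for which the four corners may be ignored, gives
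\[
\log|k_N|\le C+N\im\Phi+C_1Ne^{2t_0}\omega .
\]
Choose $t_0$ so that $C_1C_2e^{-2t_0}\le\gamma$. Then $\log|k_N|\le C+N(\im\Phi+\gamma\im\eta)$ for $|\re\eta|\le1$.

Now put $G_N(w)=Nh_N(\zeta(w/N))$, an even function of $w$. Since $\Phi'(0)=2$,
\[
|G_N(w)|\le C(1+|w|)\exp\{(2+\gamma)|\im w|+o(1)\}
\]
uniformly on compact sets. By Montel's theorem, a subsequence converges to an entire function $G_\infty$ of exponential type at most $2+\gamma$. For real $w$ we have $N\sqrt{\zeta(w/N)}\to|w|$, so \eqref{eq:hN} gives $|G_\infty(w)-|w||\le(1-\gamma)\beta/2$. The function $(2+\gamma)G_\infty(w/(2+\gamma))$ then has type at most $1$ and approximates $|w|$ within $(1+\gamma/2)(1-\gamma)\beta<\beta$. This contradicts \eqref{eq:beta}.
\end{proof}

The converse must control the estimator at large $\theta$ as well. For that purpose we replace $u$ by a function of slower growth with almost the same slope at the origin.

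\begin{lemma}\label{lem:U}
For every $\sigma'<2$ there is a continuous subharmonic function $U$ on $\C$ such that $0\le U\le Q$, $U(\zeta)=o(|\zeta|^2)$ as $\zeta\to\infty$, $\iota/C\le U\le C\iota$ on each bounded set, and $U\ge\sigma'\iota$ near the origin.
\end{lemma}
\begin{proof}
Let $D=\{|\zeta+5|\le2\}$. Fix a smooth function $\varrho\ge0$ on $\C$ that equals $\log|\zeta+5|$ outside $D$. For $0<\alpha\le1/9$ put $\phi(\zeta)=\zeta(\zeta+5)^{-\alpha}$, using the principal branch. The open sets
\[
O_1=\C\setminus\big(D\cup(-\infty,-5]\big),\qquad O_2=\{|\zeta|>2,\ |\arg\zeta|>3\pi/4\}
\]
cover $\C$. Define $U=u\circ\phi$ on $O_1$ and $U=3\pi/8+\frac12|\zeta|^2e^{-2\alpha\varrho}$ on $O_2$.

On $O_1$ we have
\begin{equation}\label{eq:arg}
(1-\alpha)|\arg\zeta|\le|\arg\phi(\zeta)|\le|\arg\zeta| .
\end{equation}
On $O_1\cap O_2$, this gives $|\arg\phi|\ge2\pi/3$, and also $|\phi|\ge2\cdot7^{-1/9}>3/2$. Thus $\re\phi<-3/4$ there, and the two definitions agree by \eqref{eq:left}.

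The function $u\circ\phi$ is subharmonic. On $O_2$, write $|\zeta|^2e^{-2\alpha\varrho}=e^g$, whose Laplacian is $e^g(\nabla^2g+|\nabla g|^2)$. Outside $D$, $g$ is harmonic. On $D$, the bracket tends uniformly to $4/|\zeta|^2>0$ as $\alpha\to0$. So $U$ is subharmonic for small $\alpha$.

Everywhere $U\le3\pi/8+\frac12|\zeta|^2e^{-2\alpha\varrho}$, which gives $U\le Q$ and $U=o(|\zeta|^2)$. Since $\iota(\zeta)=|\zeta|^{1/2}\sin(|\arg\zeta|/2)$, \eqref{eq:arg} and the concavity of the sine give
\[
(1-\alpha)|\zeta+5|^{-\alpha/2}\iota(\zeta)\le\iota(\phi(\zeta))\le\iota(\zeta)\qquad\text{on }O_1 .
\]
On bounded subsets of $O_2$, both $U$ and $\iota$ are bounded above and away from zero. The remaining claims now follow from Lemma~\ref{lem:u} on taking $\alpha$ small.
\end{proof}

\begin{lemma}\label{lem:up}
For $\delta,\kappa\in(0,1)$ there is a constant $K_1$ with the following property. For every $R\ge1$ and all $N\ge N_0(\delta,\kappa,R)$, some entire function $h$, real on $\R$, satisfies
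\[
\sup_{\zeta\in[0,R]}|h(\zeta)-\sqrt\zeta|\le\frac{(1+\delta)\beta}{2N},\qquad
\int|h|^2e^{-N|\zeta|^2}\le Ne^{3\pi N/4},\qquad
|h(\zeta)|\le e^{N(K_1+\kappa|\zeta|^2)} .
\]
\end{lemma}
\begin{proof}
Choose $2/(1+\delta)<\sigma<\sigma'<2$. Take $U$ from Lemma~\ref{lem:U}, and $r\in(0,1)$ such that $U\ge\sigma'\iota$ on $|\zeta|\le r$. With $G$ as in (F1), the function $h_0(\zeta)=G(\sigma N\sqrt\zeta)/(\sigma N)$ is entire. It is within $\beta/(\sigma N)$ of $\sqrt\zeta$ on $[0,\infty)$, and $|h_0|\le Ce^{\sigma N\iota}$ on $|\zeta|\le r$.

We join $h_0$ to $\sqrt\zeta$ with cutoffs that are nearly holomorphic along the real axis. Choose smooth compactly supported $\mu_1,\mu_2:\R\to[0,1]$ with $\mu_1+\mu_2=1$ on $[0,R]$, where $\mu_1$ equals $1$ near $0$ and is supported in $(-r/2,r/2)$, and $\mu_2$ is supported in $(0,\infty)$. For $\zeta=x+\ii y$ put
\[
\chi_j(\zeta)=\mu_1(y)\sum_{k=0}^3\mu_j^{(k)}(x)\frac{(\ii y)^k}{k!},\qquad h_1=\chi_1h_0+\chi_2\sqrt\zeta .
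\]
The derivative of the sum telescopes, so $|\bar\partial\chi_j|\le C|y|^3$. On the supports of the cutoffs, $\iota\ge|y|/C$. Therefore
\[
|h_1|\le Ce^{NU},\qquad|\bar\partial h_1|e^{-NU}\le C|y|^3e^{-N|y|/C},\qquad\int|\bar\partial h_1|^2e^{-2NU}\le CN^{-7}.
\]
By (F2), there is a function $v$ with $\bar\partial v=\bar\partial h_1$ and $\int|v|^2e^{-2NU}(1+|\zeta|^2)^{-2}\le CN^{-7}$. The function $h=h_1-v$ is entire.

Let $x\in[0,R]$, and let $D_x$ be the disc of radius $N^{-2}$ about $x$. On $D_x$ we have $\iota(\zeta)\le|\zeta-x|^{1/2}\le1/N$, so $NU\le C$. The Cauchy--Pompeiu formula, averaged over radii, gives
\[
|v(x)|\le N^2\|v\|_{L^2(D_x)}+2N^{-2}\sup_{D_x}|\bar\partial v|\le CN^{-3/2}.
\]
Hence $|h(x)-\sqrt x|\le\beta/(\sigma N)+CN^{-3/2}$, which proves the first bound for large $N$.

Next, $\int|h|^2e^{-2NU}(1+|\zeta|^2)^{-2}\le C$. We have $2U-|\zeta|^2\le3\pi/4$ everywhere, and $2U-|\zeta|^2\le-|\zeta|^2/2$ outside a fixed disc. This proves the second bound. The third follows from the sub-mean inequality for $|h|^2$ on unit discs, because $U+\log(1+|\zeta|^2)=o(|\zeta|^2)$. Only the prefactor $C$ depends on $R$, and it is at most $e^N$ for large $N$. So $K_1$ does not depend on $R$. Finally, replacing $h$ by $\frac12(h(\zeta)+\overline{h(\bar\zeta)})$ makes it real on $\R$ and preserves all three bounds.
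\end{proof}

\section{The Normal Location Model}\label{app:normal}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
For (a), assume $\E T(Z)^2<\infty$. The function $f(z)=\E[T(Z)e^{zZ-z^2/2}]$ is entire, and $f(\theta)=\E T(\theta+Z)$. By the Cauchy--Schwarz inequality, $|f(z)|^2\le e^{|z|^2}\E T(Z)^2$. Lemma~\ref{lem:low} gives the claim.

For (b), it suffices to obtain the factor $(1+\delta)^5$ in place of $1+\delta$. Put $\rho=\sqrt{1+\delta^2}$ and $\kappa=\delta^2/128$. Take $K_1$ from Lemma~\ref{lem:up}, and then fix $R\ge25$ with $\delta^2R^2/32\ge K_1+2$. Define $a$ by $\eps=(1+\delta)^3\beta/(2a^{3/2})$ and put $N=a^2$, so that $3\pi N/4=(1+\delta)^4\Psi(\eps)$. Let $h$ be given by Lemma~\ref{lem:up}, and set
\[
f(z)=\sqrt a\,h(z/a)=\sum_kf_kz^k,\qquad T_0(y)=\E f(y+\ii Z').
\]
The function $T_0$ is real, and both $|f(y)|$ and $|T_0(y)|$ are at most $C\sqrt a\,e^{K_1N+\kappa y^2}$ for real $y$. The mean value property gives $\E T_0(\theta+Z)=f(\theta)$. Since $\E(y+\ii Z')^k$ is the $k$th Hermite polynomial, we have the isometry of Bargmann (1961),
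\[
\E T_0(Z)^2=\sum_kk!\,|f_k|^2=\frac1\pi\int|f|^2e^{-|z|^2}\le N^{5/2}e^{3\pi N/4}.
\]

We use $T_0$ only when a preliminary test indicates that $\theta$ is small. Put $T_1(y)=\sqrt\rho\,T_0(y/\rho)$, $S(y)=\sqrt{y_+}$, and $t=Ra/2$. Define
\[
T(y)=\E\Big[T_1(y-\delta Z')\,1\{|y+Z'/\delta|\le t\}+S(y-\delta Z')\,1\{|y+Z'/\delta|>t\}\Big].
\]

\emph{Bias.} For $Y=\theta+Z$, the variables $Y-\delta Z'$ and $Y+Z'/\delta$ are independent normals with mean $\theta$ and variances $\rho^2$ and $\rho^2/\delta^2$. The bias of $T$ is thus $qb_1+(1-q)b_2$, where
\[
q=\prob(|\theta+\rho Z/\delta|\le t),\qquad b_1=\sqrt\rho f(\theta/\rho)-\sqrt\theta,\qquad b_2=\E S(\theta+\rho Z)-\sqrt\theta .
\]
The inequalities $|S(y)-S(y')|\le|y-y'|^{1/2}$ and $|S(1+y)-1-y/2|\le y^2$ give $|b_2|\le2\min(1,\theta^{-3/2})$. We therefore have the following bounds for large $N$.
\begin{itemize}
\item If $\theta\le2t$, then $|b_1|\le\eps/(1+\delta)$ by Lemma~\ref{lem:up}.
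\item If $\theta>2t$, then $q\le e^{-\delta^2\theta^2/16}$, and $q|b_1|\le e^{-N}$ by the choice of $R$.
\item If $\theta\ge t/2$, then $|b_2|\le16(Ra)^{-3/2}\le\eps/(1+\delta)$, since $R\ge25$.
\item If $\theta<t/2$, then $(1-q)|b_2|\le4e^{-\delta^2t^2/16}$.
\end{itemize}
The exponentially small terms are $o(\eps)$, so $T$ is $\eps$-unbiased for small $\eps$.

\emph{Second moment.} Jensen's inequality gives $\E T(Z)^2\le\rho\,\E T_0(Z)^2+\rho$. For small $\eps$ this is at most $\exp\{(1+\delta)^5\Psi(\eps)\}$.

\emph{Regularity.} Let $\varphi_\delta$ be the density of $\delta Z'$. Then $T=S*\varphi_\delta+J$, where
\[
J(y)=\int_{\rho^2y-\delta^2t}^{\rho^2y+\delta^2t}(T_1-S)(x)\,\varphi_\delta(y-x)\,dx .
\]
The function $S*\varphi_\delta$ has bounded derivative and is within $C(1+|y|)^{-1/2}$ of $S$. On the interval of integration, $|x|\le2|y|+t$ and $|y-x|\ge\delta^2(|y|-t)$. Hence
\[
\kappa x^2-\frac{(y-x)^2}{2\delta^2}\le CN+\frac{\delta^2y^2}{16}-\frac{\delta^2y^2}4 .
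\]
By the Leibniz rule, $|J(y)|+|J'(y)|\le e^{CN-\delta^2y^2/8}$. Since $N\le C\eps^{-4/3}$, this proves \eqref{eq:reg}.
\end{proof}

\section{Lower Bounds for Networks}\label{app:lower}

Given $\X$, the likelihood ratio of a layer $\bv A$ with weights $\bv C(c)$ against weights $\bv C(0)$ is
\[
\mathcal L_c=\prod_{i<j}\Big(1+c\,x_ix_j\frac{\bv A_{ij}-p_{ij}}{v_{ij}}\Big)=\sum_{k\ge0}c^k\mathcal L^{(k)}.
\]
This is a polynomial in $c$, so it is defined for complex $c$. Put $I(\X)=\sum_{i<j}x_i^2x_j^2/v_{ij}$. At $c=0$ and given $\X$, the coefficients $\mathcal L^{(k)}$ are orthogonal, and
\begin{equation}\label{eq:LR}
\E_0[(\mathcal L^{(k)})^2\mid\X]\le\frac{I(\X)^k}{k!},\qquad\E_0[|\mathcal L_c|^2\mid\X]\le e^{|c|^2I(\X)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $n\ge e^{1/\eps_0}$, we may assume that $n$ is large. We first extract a scalar estimate of $\sqrt c$ that does not involve the alignment. Put
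\[
\bv z_g=\frac{\hat\X^{(g)T}\bv x}{n\Delta_{dd}},\qquad\hat t=\Big\langle\bv z_2,\frac{\bv z_1}{\|\bv z_1\|}\Big\rangle,
\]
with the convention $\bv 0/0=\bv 0$. This is a function of $\X$ and the data alone. We have
\begin{equation}\label{eq:z}
\bv W^T\bv z_g=\sqrt{\bv C^{(g)}}\,\frac{\X^T\bv x}{n\Delta_{dd}}+\frac{\bv D^{(g)T}\bv x}{n\Delta_{dd}} .
\end{equation}
Because $\Delta$ is diagonal, $\X^T\bv x/(n\Delta_{dd})$ has mean $\bv e_d$, and its variance is $O(1/n)$. Since $\|\bv x\|^2\le n$, the last term of \eqref{eq:z} has second moment at most $C\,\MSE_g(c)$.

Let $c\le n^{-2/3}$. Then $\bv W^T\bv z_1-\bv e_d$ and $\bv z_2$ both have second moment $O(n^{-2/3})$. It follows that
\[
\E_c|\hat t-(\bv W^T\bv z_2)_d|\le2\,\E_c\big[\|\bv z_2\|\,\|\bv W^T\bv z_1-\bv e_d\|\big]\le Cn^{-2/3}.
\]
Conditioning on $\X_i$ in \eqref{eq:z} and applying the Cauchy--Schwarz inequality gives
\[
|\E_c(\bv W^T\bv z_2)_d-\sqrt c|=\frac1{n\Delta_{dd}}\Big|\sum_i\E\big[x_i\,\E_c(\bv D^{(2)}_{id}\mid\X_i)\big]\Big|\le\frac{\eps}{\sqrt{n\Delta_{dd}}}.
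\]

Put $\tau=s_-/(n\Delta_{dd})$ and $f(z)=\tau^{-1/2}\E_0[\hat t\,\mathcal L_{\tau z}]$. This is a polynomial, and the last two displays show that
\[
|f(\theta)-\sqrt\theta|\le\eps_1:=\eps/\sqrt{s_-}+Cn^{-1/6}\qquad\text{for }0\le\theta\le n^{-2/3}/\tau .
\]
By \eqref{eq:s}, $\E[\tau^2I(\X)]\le1$. Changing one row of $\X$ changes $\tau^2I(\X)$ by at most $C/n$. The moment generating function bound behind McDiarmid's inequality, together with \eqref{eq:LR}, gives $\E_0|\mathcal L_{\tau z}|^2\le\exp(|z|^2+C|z|^4/n)$. At $c=0$, \eqref{eq:z} gives
\[
\E_0\hat t^2\le\E_0\|\bv z_2\|^2\le C\big(n^{-1}+\MSE_2(0)\big)\le C\big(n^{-1}+\Var_2(0)\big).
\]
Hence $|f(z)|^2e^{-|z|^2}\le C(1+n\Var_2(0))$ for $|z|\le n^{1/4}$.

Apply Lemma~\ref{lem:low} with $\delta/2$ and $\eps_1$. The radius $R\eps_1^{-2/3}$ is $O(\log n)$, so both estimates of $f$ are available. We obtain
\[
C(1+n\Var_2(0))\ge\exp\{(1-\delta/2)\Psi(\eps_1)\}.
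\]
Since $\eps\ge1/\log n$, the ratio $\eps_1\sqrt{s_-}/\eps$ tends to $1$ as $\eps_0\to0$. The theorem follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pool}]
We use two priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Put $M=\sqrt{\log m}$ and $r=\lceil K\log m\rceil$, with $K$ a large constant. Push the measures of (F5), with $k=2r$, forward by $t\mapsto Mt^2$. This gives laws $\Pi_0,\Pi_1$ on $[0,M]$ with equal moments up to order $r$, under which the means of $\sqrt\theta$ differ by at least $\sqrt M/(Cr)$. Under prior $l\in\{0,1\}$, let $c_g=\theta_g/n$ with the $\theta_g$ i.i.d.\ from $\Pi_l$. These weights lie in $[0,1]$ when $m_0$ is large.

Given $\X$, the layers are independent under each prior. We have $I(\X)\le Cn^2$. By \eqref{eq:LR}, the squared $L^2$ distance between the two mixture likelihood ratios of one layer is at most
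\[
\sum_{k>r}\frac{(CM^2)^k}{k!}\le m^{-4}
\]
for large $K$. The two joint laws of $\X$ and the data are therefore within $1/m$ in total variation.

Let $\bar s=m^{-1}\sum_g(\bv C^{(g)}_{dd})^{1/2}$. Its two prior means differ by some $\gamma\ge n^{-1/2}(\log m)^{-3/4}/C$. Its prior variances are at most $M/(nm)$, which is $o(\gamma^2)$ as $m\to\infty$. Let $\hat s$ be any function of $\X$ and the data, and consider the test that compares $\hat s$ with the midpoint of the two means. Its two error probabilities sum to at least $1-1/m$. By Chebyshev's inequality, for large $m$ we have $|\hat s-\bar s|\ge\gamma/4$ with probability at least $1/3$ under one of the priors.

With probability at least $9/10$, $\X$ has full rank and $\bv w=\X^{+T}\bv e_d$ satisfies $\|\bv w\|^2\le C/n$. On this event take $\hat s=\|\hat{\bv L}^T\bv w\|$, and otherwise take $\hat s=0$. Since $\bar{\bv L}^T\bv w=\bar s\,\bv e_d$, on this event
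\[
|\hat s-\bar s|^2\le\frac Cn\min_{\bv W}\|\hat{\bv L}\bv W-\bar{\bv L}\|_F^2 .
\]
The maximal risk is thus at least $\gamma^2/C$.
\end{proof}

\section{Upper Bounds for Networks}\label{app:upper}

We define the estimator for general $m$. Let $T$ be the function in Theorem~\ref{thm:normal}(b) for a tolerance $\eps'$, and let $\Lambda$ be its constant in \eqref{eq:reg}. Let $\bar{\bv A}$ be the mean of the reference layers. Let $\hat\X=\hat{\bv U}\hat{\bv S}^{1/2}$ be its adjacency spectral embedding, formed from the $d$ largest eigenvalues. For a reference layer, output $\hat\X$. For any other layer $\bv A$, put
\[
\hat{\bv P}=\hat\X\hat\X^+\bv A\hat\X^{+T}\hat\X^T,\qquad\hat{\bv C}=\hat\X^+(\bv A+\diag\hat{\bv P})\hat\X^{+T},
\]
where $\diag$ keeps only the diagonal. Let $\hat{\bv e}$ be a unit eigenvector for the least eigenvalue $\hat c$ of $\hat{\bv C}$, and put
\[
\hat{\bv w}=\hat\X^{+T}\hat{\bv e},\qquad\hat\tau=\Big(2\sum_{i,j}\hat w_i^2\hat w_j^2\hat{\bv P}_{ij}(1-\hat{\bv P}_{ij})\Big)^{1/2},\qquad\psi(\lambda)=\sqrt{\hat\tau}\,T(\lambda/\hat\tau).
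\]
Output $\hat\X\psi(\hat{\bv C})$, where $\psi$ acts on the eigenvalues. An output that is undefined, or has Frobenius norm larger than $n$, is replaced by zero.

Write $\ell=\log n$, $\Sigma=\X^T\X$, $\bv E=\bar{\bv A}-\X\X^T$, and $\tau=s_+/(n\Delta_{dd})$. Call an event \emph{negligible} if its probability is at most $Ce^{-\ell^2/C}$. Call $\X$ \emph{typical} if
\[
\|\Sigma/n-\Delta\|\le\frac\ell{\sqrt n},\qquad\Big|\frac1{n^2}\sum_{i,j}x_i^2x_j^2v_{ij}-\E[x_1^2x_2^2v_{12}]\Big|\le\frac\ell{\sqrt n}.
\]
By McDiarmid's inequality, $\X$ is typical outside a negligible event.

\begin{lemma}\label{lem:exp}
Let $n$ be large, $m\le n^b$ and $\Lambda\le n^{1/16}$, and condition on a typical $\X$. There is an alignment, depending only on $\X$ and $\bar{\bv A}$, such that outside a negligible event
\begin{equation}\label{eq:exp}
\bv D^{(g)}=\bv E\X\Sigma^{-1}\sqrt{\bv C^{(g)}}+\sqrt\tau\,\xi_g\,\bv x\bv e_d^T+O(n^{-1/20})
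\end{equation}
in Frobenius norm, for all $g$. The variables $\xi_g$ are conditionally independent and polynomially bounded in $n$, and
\[
|\E[\xi_g\mid\X]|\le\eps'+Cn^{-1/4},\qquad\E[\xi_g^2\mid\X]\le C\Lambda^2 .
\]
If $c_g=0$, then also $\E[\xi_g^2\mid\X]\le\E T(Z)^2+C$.
\end{lemma}
\begin{proof}
The estimates below hold outside negligible events, and are in spectral norm unless stated otherwise. For matrices with $d$ columns this is equivalent to the Frobenius norm.

\emph{Step 1: the reference embedding.} We derive a standard expansion (see Athreya et al., 2018) in the form that we need. By (F4) and Hoeffding's inequality, $\bv E=O(\sqrt n)$, $\X^T\bv E\X=O(n\ell)$, and each row of $\bv E\X$ is $O(\sqrt n\,\ell)$. By Weyl's inequality, the eigenvalues of $\hat{\bv S}$ have order $n$. The equation $\bar{\bv A}\hat\X=\hat\X\hat{\bv S}$ reads
\[
\hat\X=\X\bv H+\bv R,\qquad\bv H=\X^T\hat\X\hat{\bv S}^{-1}=O(1),\qquad\bv R=\bv E\hat\X\hat{\bv S}^{-1}=O(1).
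\]
Substituting once more gives $\bv R=\bv E\X\bv H\hat{\bv S}^{-1}+O(n^{-1/2})$, so $\X^T\bv R=O(\ell)$. Therefore
\[
\bv H\hat{\bv S}=\X^T\hat\X=\Sigma\bv H+O(\ell),\qquad\hat{\bv S}=\hat\X^T\hat\X=\bv H^T\Sigma\bv H+O(\ell).
\]
These imply $\bv H^T\bv H=\bv I+O(\ell/n)$ and $\bv H\hat{\bv S}^{-1}=\Sigma^{-1}\bv H+O(\ell/n^2)$. By the polar decomposition, there is an orthogonal $\bv W$ with $\bv H\bv W=\bv I+O(\ell/n)$. For $\tilde\X=\hat\X\bv W$ we obtain
\begin{equation}\label{eq:ase}
\tilde\X=\X+\bv E\X\Sigma^{-1}+O(\ell/\sqrt n),\qquad\X^T(\tilde\X-\X)=O(\ell).
\end{equation}
In particular, $\tilde\X-\X=O(1)$, each of its rows is $O(\ell/\sqrt n)$, and
\[
\tilde\X^+-\X^+=O(1/n),\qquad\bv K:=\tilde\X^+\X=\bv I-\tilde\X^+(\tilde\X-\X)=\bv I+O(\ell/n).
\]
Equation \eqref{eq:ase} proves \eqref{eq:exp} for the reference layers, with $\xi_g=0$.

\emph{Step 2: the compressed layer.} Consider a layer with weight $c$. Write $\bv A=\bv P-\diag\bv P+\bv E'$, where $\bv P=\X\bv C(c)\X^T$. The matrix $\bv E'$ is centered and independent of $\tilde\X$. Hoeffding's inequality, applied conditionally on $\tilde\X$, gives
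\[
\bv N:=\X^+\bv E'\X^{+T}=O(\ell/n),\qquad\tilde\X^+\bv E'\tilde\X^{+T}-\bv N=O(\ell n^{-3/2}).
\]
Thus $\tilde\X^+\bv A\tilde\X^{+T}=\bv C(c)+O(\ell/n)$. With the row bound of Step 1, this gives $\max_{i,j}|\hat{\bv P}_{ij}-\bv P_{ij}|=O(\ell/\sqrt n)$. Hence $\hat\tau$ has order $1/n$, and
\begin{equation}\label{eq:Ctil}
\tilde{\bv C}:=\bv W^T\hat{\bv C}\bv W=\bv K\bv C(c)\bv K^T+\bv N+O(\ell n^{-3/2})=\bv C(c)+O(\ell/n).
\end{equation}
The aligned output is $\tilde\X\psi(\tilde{\bv C})$.

\emph{Step 3: weights $c\ge n^{-3/4}$.} All eigenvalues of $\tilde{\bv C}$ are at least $n^{-3/4}/2$. By \eqref{eq:reg}, $|\psi(\lambda)-\sqrt\lambda|\le\Lambda\hat\tau/\sqrt\lambda$ for $\lambda>0$. Positive definite matrices satisfy $\|\sqrt{\bv M}-\sqrt{\bv M'}\|\le\|\bv M-\bv M'\|/\lambda_{\min}(\bv M')^{1/2}$. So
\[
\psi(\tilde{\bv C})=\sqrt{\bv C(c)}+O(\Lambda\ell n^{-5/8}).
\]
Multiplying by $\tilde\X$ gives \eqref{eq:exp} with $\xi_g=0$, since $\Lambda\ell n^{-1/8}=O(n^{-1/20})$.

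\emph{Step 4: weights $c<n^{-3/4}$.} The least eigenvalue of $\tilde{\bv C}$ is now separated from the others by a constant, and the off-diagonal entries of $\tilde{\bv C}$ are $O(\ell/n)$. Therefore $\bv W^T\hat{\bv e}=\pm\bv e_d+O(\ell/n)$ and $\hat c=\tilde{\bv C}_{dd}+O(\ell^2/n^2)$. Also $(\bv K\bv C(c)\bv K^T)_{dd}=c+O(c\ell/n+\ell^2/n^2)$. By \eqref{eq:Ctil},
\[
\hat c=c+\bv N_{dd}+O(\ell n^{-3/2}).
\]
Up to a common sign, $\hat w_i=x_i/(n\Delta_{dd})+O(\ell n^{-3/2})$. The entries of $\bv w=\X^{+T}\bv e_d$ satisfy the same estimate. Typicality and \eqref{eq:s} then give $\hat\tau=\tau(1+O(\ell/\sqrt n))$.

Put $\theta=c/\tau=O(n^{1/4})$, $Y=\theta+\bv N_{dd}/\tau$, and $\xi_g=T(Y)-\sqrt\theta$. Then $\hat c/\hat\tau=Y+O(\ell n^{-1/4})$. By \eqref{eq:reg},
\[
\psi(\hat c)=\sqrt c+\sqrt\tau\,\xi_g+O(\Lambda\ell n^{-3/4}),
\]
while $\psi(\lambda)=\sqrt\lambda+O(\Lambda/n)$ at the other eigenvalues. Hence
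\[
\psi(\tilde{\bv C})=\sqrt{\bv C(c)}+\sqrt\tau\,\xi_g\bv e_d\bv e_d^T+O(\Lambda\ell n^{-3/4}).
\]
We always have $|\xi_g|\le\Lambda+|Y-\theta|^{1/2}$, and $Y-\theta=O(\ell)$ outside a negligible event. Multiplying by $\tilde\X$ and using \eqref{eq:ase} gives \eqref{eq:exp}. In all cases the output has norm $O(\sqrt n)$, so it is not replaced by zero. A union bound covers the $m\le n^b$ layers.

\emph{Step 5: moments.} Each $\xi_g$ is a function of $\X$ and its own layer, which gives conditional independence. The bound on $|\xi_g|$ in Step 4 is polynomial in $n$. In that step,
\[
Y-\theta=\frac2\tau\sum_{i<j}w_iw_j\bv E'_{ij}
\]
has independent centered summands of size $O(1/n)$, and its variance is $1+O(\ell/\sqrt n)$. This gives $\E[\xi_g^2\mid\X]\le C\Lambda^2$. By (F3), the Wasserstein distance between $Y$ and $\theta+Z$ is $O(\ell/\sqrt n)$. As $T$ is $\Lambda$-Lipschitz and $\eps'$-unbiased, the bound on the mean follows.

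Finally let $c=0$. By \eqref{eq:reg}, $T(y)^2\le\min\{T(y)^2,4\Lambda^2\}+4|y|$, and the minimum is a $4\Lambda^2$-Lipschitz function of $y$. So $\E[T(Y)^2\mid\X]\le\E T(Z)^2+C\Lambda^2\ell/\sqrt n+C$, which proves the last claim.
\end{proof}

The errors $\bv D^{(g)}$ are polynomially bounded, as are the main terms of \eqref{eq:exp} for typical $\X$. Negligible events therefore contribute less than any power of $1/n$ to the moments below. The matrix $\E[\bv E\mid\X]$ is diagonal with entries bounded by $1$, and the off-diagonal entries of $\bv E$ have conditional variance at most $1/m$. Hence, for typical $\X$,
\begin{equation}\label{eq:ref}
\big\|\E[\bv E\X\Sigma^{-1}\mid\X]\big\|_F\le\frac C{\sqrt n},\qquad\E\big[\|\bv E\X\Sigma^{-1}\|_F^2\mid\X\big]\le C\Big(\frac1m+\frac1n\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\gamma\in(0,1)$ with $(1+\gamma)(1-\gamma)^{-4/3}<1+\delta$. Use Theorem~\ref{thm:normal}(b) with $\gamma$ in place of $\delta$ and with tolerance $\eps'=(1-\gamma)\eps/\sqrt{s_+}$. If $K$ is large and $\eps_0$ is small, then $n$ is large and $\Lambda\le n^{1/16}$. We have $\tau\E\|\bv x\|^2=s_+$. Jensen's inequality, Lemma~\ref{lem:exp} and \eqref{eq:ref} give
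\[
\sqrt n\,\Bias_g(c)\le\Big(\E\big\|\E_c[\bv D^{(g)}\mid\X]\big\|_F^2\Big)^{1/2}\le\sqrt{s_+}\,\eps'+Cn^{-1/20}\le\eps .
\]
They also give $n\MSE\le C\Lambda^2$ and
\[
n\Var_2(0)\le n\MSE_2(0)\le C\big(1+\E T(Z)^2\big)\le\exp\{(1+\delta)\Psi(\eps/\sqrt{s_+})\}.
\]
For large $K$ we have $C\Lambda^2\le\exp\{K\eps^{-4/3}\}$. If also $K\ge27$, then $K\eps^{-4/3}\le K^{-1/3}\log n\le\frac13\log n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pool}]
Use Theorem~\ref{thm:normal}(b) with $\delta=1/2$, and choose $\eps'$ so that $\Lambda=m^{1/(16b)}\le n^{1/16}$. Then $\eps'=C(\log m)^{-3/4}$, which is admissible when $m_0$ is large. Let $\hat{\bv L}=m^{-1}\sum_g\hat\X^{(g)}$. Average \eqref{eq:exp} over $g$, and use \eqref{eq:ref} and the conditional independence of the $\xi_g$. This yields
\[
\E\|\hat{\bv L}\bv W-\bar{\bv L}\|_F^2\le C\Big(\frac1m+(\eps')^2+\frac{\Lambda^2}m+n^{-1/10}\Big)\le\frac C{(\log m)^{3/2}},
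\]
uniformly in the weights. Dividing by $n$ gives the claim.
\end{proof}

\end{document}
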